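# Recalibrated Conservative Planning from Preferences: Separating the Link Constant from Model Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline preference-based reinforcement learning (PbRL) with general function classes, unknown dynamics and single-policy coverage. Existing regret bounds multiply the complexity of the reward class by a link constant $\kappa$, which is exponential in the reward range $R$ under the Bradley–Terry–Luce model. We show that this product can be removed from the leading term. Our algorithm, **R**ecalibrated **C**onservative **P**lanning (RCP), works under the assumptions of the main theorem for Model-based Conservative Planning (MCP). For $N$ comparisons and reward entropy $L$, it improves the factor multiplying the reward concentrability coefficient from $\kappa R\sqrt{L/N}$ to
$$\sqrt{RL/N}+\sqrt{\kappa\log(1/\delta)/N}+\kappa L/N .$$
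It also removes the dependence on the coverage of intermediate policies, and it needs no knowledge of any coverage coefficient. Lower bounds match the first two terms up to constants and the third up to a factor $R\asymp\log\kappa$. We also show that max–min planning over any confidence set containing the maximum likelihood estimator cannot attain this rate.

## 1 Introduction

Offline PbRL learns a policy from a fixed collection of compared trajectories. Such data rarely cover every policy, so the usual goal is to compete with any single policy that they do cover.

Zhu et al. [2023] reached this goal for linear rewards. FREEHAND [Zhan et al., 2023] reached it for general reward and transition classes by planning against likelihood confidence sets. APPO [Kang & Oh, 2025] replaces the sets by a penalty, at the price of a value-function class and $\epsilon^{-4}$ trajectories. MCP [Anonymous, Theorem 4.1] uses penalties without a value class. However, its bound contains a quantity $M_P$ that measures the coverage of all its iterates, and its penalty weights depend on unknown coverage coefficients.

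In each of these bounds, the complexity of the reward class is multiplied by the inverse of the smallest slope of the link function. For the logistic link this is $\kappa\asymp e^R$. The bounds thus charge every direction in the reward class as if it could be learned only from the most lopsided comparisons.

**Table 1:** Statistical terms for the logistic link, written with the coefficients $\mathfrak C_R,\mathfrak C_P$ of the MCP paper. Theorem 4.1 also covers the smaller coefficients used for FREEHAND. Theorem 4.4 gives the precise form of the last row.

| Method | Reward term divided by $\mathfrak C_R$ | Transition term |
|---|---|---|
| MCP | $\kappa R\sqrt{L_R/N}$ | $RH(\mathfrak C_P+M_P)\sqrt{L_P/N}$ |
| FREEHAND | $\kappa\sqrt{L_R/N}$ | $RH\mathfrak C_P\sqrt{L_P/N}$ |
| **RCP** | $\sqrt{RL_R/N}+\sqrt{\kappa\log(1/\delta)/N}+\kappa L_R/N$ | $RH\mathfrak C_P\sqrt{L_P/N}$ |
| **Lower bound** | $\sqrt{RL/N}+\sqrt{\kappa\log(1/\delta)/N}+\kappa L/(RN)$ | $RH\mathfrak C_P\sqrt{L/N}$ |

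We show that only a few directions are that expensive. Sort trajectories into unit-width levels by their estimated reward. Comparisons within a level are informative, so they control the high-dimensional part of the error without any factor $\kappa$. What remains is a small table of offsets between levels. We estimate these on fresh data, where their variance does not depend on the size of the reward class to first order.

## 2 Preliminaries

**Markov Decision Processes.** We consider horizon $H$, initial state $s_0$, a finite action set with $|\mathcal A|\ge2$, and unknown kernels $P^\star=(P_h^\star)_{h=0}^{H-1}$. A trajectory $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$ has reward $r^\star(\tau)\in[0,R]$, where $R\ge1$. A policy $\pi\in\Pi$ may depend on the history $z_h=(s_0,a_0,\dots,s_h)$.

We write $J(\pi;r,P)$ for expected reward and $J(\pi)=J(\pi;r^\star,P^\star)$. The true trajectory law of $\pi$ is $d^\pi$, with state–action marginals $d_h^\pi$. As in MCP, the learner is given a reference trajectory law $\mu_{\rm ref}$.

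**Offline PbRL.** The data are $N\ge3$ independent triples $(\tau^0,\tau^1,y)$. The two trajectories are drawn independently from a behavior policy $\mu$. We also write $\mu$ for its trajectory law and $\mu_h$ for its marginals. Put
$$u_r(\tau^0,\tau^1)=r(\tau^1)-r(\tau^0),\qquad u^\star=u_{r^\star}.$$
The label satisfies $\mathbb P(y=1\mid\tau^0,\tau^1)=\Phi(u^\star)$ for a known increasing link $\Phi$, and $\kappa=1/\inf_{|x|\le R}\Phi'(x)$. Always $\kappa\ge2R$. For the Bradley–Terry–Luce (BTL) link $\sigma(x)=1/(1+e^{-x})$, we have $e^R\le\kappa\le2e^R$.

Norms $\|\cdot\|_p$ are taken under $\mu\otimes\mu$. The Hellinger distance $\rho$ is defined by $\rho^2(p,q)=1-\int\sqrt{pq}$, so $D_{TV}\le\sqrt2\rho$. The symbol $\lesssim$ hides universal constants.

**General Function Approximation.** The learner has a reward class $\mathcal R$ and classes $\mathcal P_h$ of transition densities. We use the bracketing numbers of Zhan et al. [2023]. A bracket is a pair of functions $\underline p\le\overline p$ whose $L_1$ distance is at most $1/N$ at every conditioning value. Let $\mathcal N_R$ brackets cover the label distributions induced by $\mathcal R$, and let $\mathcal N_P$ brackets cover each $\mathcal P_h$. For $\delta\in(0,1/2]$, put
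$$L_R=\log(\mathcal N_R/\delta),\qquad L_P=\log(H\mathcal N_P/\delta).$$
As in earlier work, we assume that the optimization problems below have measurable solutions.

## 3 Recalibrated Conservative Planning

### 3.1 Algorithm Formulation

Suppose half of the trajectories have reward near $0$ and half have reward near $R$. Shifting one group by a small $\gamma$ changes the expected log-likelihood by only about $N\gamma^2/\kappa$. A class of entropy $L$ can gain about $L$ by overfitting elsewhere. Maximum likelihood may therefore misplace the group by $\sqrt{\kappa L/N}$, although the shift is a single parameter. Recalibration corrects such shifts.

Split the data into three parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $\lfloor N/3\rfloor$. Let $\widehat r$ be the maximum likelihood estimator (MLE) on $\mathcal D_1$, and let $\widehat u=u_{\widehat r}$. The *level* of $\tau$ is $\lfloor\widehat r(\tau)\rfloor$. A pair lies in *cell* $(j,k)$ if its trajectories have levels $j$ and $k$. Define the residual
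$$Z=\frac{y-\Phi(\widehat u)}{\Phi'(\widehat u)} .$$

Let $K$ be the least odd integer exceeding $32\log(8/\delta)$. Divide $\mathcal D_2$ into $K$ blocks of size $\lfloor|\mathcal D_2|/K\rfloor$. In each block, average $Z$ over the pairs in cell $(j,k)$, using $0$ if there are none. Let $\widehat\theta_{jk}$ be the median of these $K$ averages. On cell $(j,k)$, set
$$\bar u=\operatorname{clip}_{[-R,R]}\big(\widehat u+\widehat\theta_{jk}\big).\tag{3.1}$$

The function $\bar u$ need not be a difference of rewards. We use it only as the center of the absolute-discrepancy penalty of APPO and MCP:
$$\mathcal E(r)=\frac1{|\mathcal D_3|}\sum_{\mathcal D_3}|u_r-\bar u| .$$

Let $\mathcal L_R(r)\ge0$ be the average negative log-likelihood of $r$ on $\mathcal D_1$, minus its minimum over $\mathcal R$. Define $\mathcal L_h(P_h)$ in the same way from the step-$h$ transitions of the $N$ trajectories $\tau^0$. With $\varepsilon_R$ specified in Theorem 4.1, the full regularizer is
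$$\Psi(r,P)=\frac{\mathcal E(r)}{\varepsilon_R}+\frac{\mathcal L_R(r)}{\beta_R}+\frac1H\sum_{h=0}^{H-1}\frac{\mathcal L_h(P_h)}{\beta_P},$$
$$\beta_R=\frac{1+\log(8\mathcal N_R/\delta)}{|\mathcal D_1|},\qquad \beta_P=\frac{1+\log(8H\mathcal N_P/\delta)}N .$$

### 3.2 Algorithm Implementation

**Algorithm 1: Recalibrated Conservative Planning (RCP)**

1. Compute $\bar u$ by (3.1) and form $\Psi$.
2. For each $\lambda\in\{R2^{-j}:0\le j\le\lceil\log_2T\rceil\}$, start from the uniform policy $\pi_1$ and repeat for $t=1,\dots,T$:
   - **Conservative evaluation.** Find $(r_t,P^t)$ attaining
   $$G_{\lambda,t}=\min_{r\in\mathcal R,\ P_h\in\mathcal P_h}\ J(\pi_t;r,P)-\mathbb E_{\mu_{\rm ref}}r+\lambda\Psi(r,P).$$
   - **Policy improvement.** Set $\pi_{t+1}(a\mid z_h)\propto\pi_t(a\mid z_h)\exp(\eta Q_h^t(z_h,a))$. Here $Q_h^t(z_h,a)$ is the expected value of $r_t(\tau)$ after playing $a$ at $z_h$ and then following $\pi_t$ in $P^t$.
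3. Output the iterate $\pi^{\rm ALG}$ with the largest value of $G_{\lambda,t}-3\lambda$.

Each iteration solves the same kinds of subproblems as MCP. In particular, the penalized minimization can be nonconvex. Recalibration adds only averages and medians. RCP needs upper bounds on the bracketing numbers, but no coverage coefficient.

## 4 Theoretical Analysis

Each coefficient below is the smallest number in $[0,\infty]$ for which the stated inequality holds.

**Definition 1 (Concentrability for Reward).** For all $r\in\mathcal R$, with expectations over $\tau^0\sim\mu_{\rm ref}$ and $\tau^1\sim d^\pi$,
$$\mathbb E|u^\star-u_r|\le\mathfrak C_R(\pi)\|u^\star-u_r\|_1,\qquad \mathbb E[u^\star-u_r]\le C_R(\pi)\|u^\star-u_r\|_2 .$$

**Definition 2 (Concentrability for Transition).** For all $h$ and $P_h\in\mathcal P_h$, with $f(s,a)=D_{TV}(P_h(\cdot|s,a),P^\star_h(\cdot|s,a))$,
$$\mathbb E_{d_h^\pi}f\le\mathfrak C_P(\pi)\,\mathbb E_{\mu_h}f,\qquad \mathbb E_{d_h^\pi}f\le C_P(\pi)\,(\mathbb E_{\mu_h}f^2)^{1/2}.$$

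The coefficients $\mathfrak C_R,\mathfrak C_P$ are those of the MCP paper, and $C_R,C_P$ are those of Zhan et al. [2023]. Jensen's inequality gives $C_R\le\mathfrak C_R$ and $C_P\le\mathfrak C_P$.

**Assumption 1 (Realizability).** The classes contain $r^\star$ and every $P_h^\star$.

**Assumption 2 (Boundedness).** Every $r\in\mathcal R$ takes values in $[0,R]$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold and let $\Phi=\sigma$. Take $\eta=\sqrt{8\log|\mathcal A|/(R^2T)}$ and, for a sufficiently large universal constant $c_0$,*
$$\varepsilon_R=c_0\left(\sqrt{\frac{RL_R}N}+\sqrt{\frac{\kappa\log(1/\delta)}N}+\frac{\kappa L_R}N\right).$$
*With probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$,*
$$J(\pi)-J(\pi^{\rm ALG})\lesssim RH\sqrt{\frac{\log|\mathcal A|}T}+\min\left\{\mathfrak C_R(\pi)\varepsilon_R,\ C_R(\pi)\sqrt{\frac{\kappa L_R}N}\right\}+RH\,C_P(\pi)\sqrt{\frac{L_P}N}.\tag{4.1}$$

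The first entry of the minimum is the main contribution. The second ensures that the statistical guarantee is never worse than FREEHAND's. Only the comparator needs to be covered.

The optimization term vanishes as $T$ grows, at no cost in samples. The MCP paper displays this term without a horizon factor, but Remark C.2 shows that its update also requires one.

**Corollary 4.2 (Safe policy improvement).** *If $\mu_{\rm ref}=\mu$ and $T\ge N\log|\mathcal A|$, then on the same event $J(\mu)-J(\pi^{\rm ALG})\lesssim RH\sqrt{L_P/N}$.*

This follows from $C_R(\mu)=0$ and $C_P(\mu)\le1$. Bounding each term of (4.1) gives the next corollary.

**Corollary 4.3 (Sample complexity).** *The regret is $O(\epsilon)$ with probability at least $1-\delta$ once $T\ge R^2H^2\log|\mathcal A|/\epsilon^2$ and*
$$N\ge\frac{\mathfrak C_R(\pi)^2\big(RL_R+\kappa\log(1/\delta)\big)}{\epsilon^2}+\frac{\mathfrak C_R(\pi)\,\kappa L_R}{\epsilon}+\frac{R^2H^2C_P(\pi)^2L_P}{\epsilon^2}.$$

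In the same parameters, the reward contribution is $\kappa^2R^2\mathfrak C_R^2L_R/\epsilon^2$ for MCP and $\kappa^2\mathfrak C_R^2L_R/\epsilon^2$ for FREEHAND.

We next show that each of our statistical terms is needed. Below, $\pi^\star$ is an optimal policy and $\Phi=\sigma$.

**Theorem 4.4 (Lower bounds).** *There are universal constants $c,L_0>0$ with the following property. Let $R\ge3$, $C\ge4$, $L\ge L_0$, $\delta\le1/16$ and $N\ge\kappa(L+\log(1/\delta))$.*

*(a) Every learner faces a realizable one-step problem with known dynamics, $\mu_{\rm ref}=\mu$, $\log|\mathcal R|\le L$ and $\mathfrak C_R(\pi^\star)\le C$ on which, with probability at least $\delta$, its regret is at least*
$$c\min\left\{1,\ C\left(\sqrt{\frac{RL}N}+\sqrt{\frac{\kappa\log(1/\delta)}N}+\frac{\kappa L}{RN}\right)\right\}.$$

*(b) For $H\ge2$, every learner faces a realizable problem with known reward, $\log|\mathcal P_h|\le L$ and $\mathfrak C_P(\pi^\star)\le C$ on which its expected regret is at least $cR\min\{1,HC\sqrt{L/N}\}$.*

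Consider the range where the reward term is below $1$. It is then minimax optimal up to constants once $N\ge\kappa^2L/R$ as well, since the $1/N$ term is absorbed. For smaller $N$, the only gap is a factor $R$ in that term. The transition term is optimal apart from the additive $\log(H/\delta)$ in $L_P$.

The improvement cannot be obtained by a sharper analysis of FREEHAND or a better choice of its radius.

**Proposition 4.5.** *Fix $R\ge3$, $C\ge4$ and an integer $d$ above a universal constant. For all sufficiently large $N$, there is a realizable one-step problem with $|\mathcal R|=2^d+1$, $\mu_{\rm ref}=\mu$ and $\mathfrak C_R(\pi^\star)\le C$ on which the following holds with probability at least $1/2$. For every $\mathcal R'\subseteq\mathcal R$ containing a full-sample MLE, the maximizer of $\min_{r\in\mathcal R'}\{J(\pi;r,P^\star)-\mathbb E_\mu r\}$ has regret at least $\frac C{128}\sqrt{\kappa d/N}$.*

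## 5 Other Preference Models

The separation extends beyond the logistic link. Let $\kappa_{\rm loc}=1/\inf_{|x|\le\min\{2,R\}}\Phi'(x)$.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and let $\Phi$ be any link with $\kappa<\infty$.*

*(a) If $\mathcal E$ is omitted from $\Psi$, then (4.1) holds with reward term $\kappa C_R(\pi)\sqrt{L_R/N}$.*

*(b) Suppose also that $|\Phi''|\le B$ on $[-R,R]$. Put $\kappa_2=4R^2\kappa^2+B\kappa^3$ and*
$$\varepsilon_R=c_0\left(\kappa_{\rm loc}\sqrt{\frac{RL_R}N}+\sqrt{\frac{\kappa_2\log(1/\delta)}N}+\frac{\kappa_2L_R}N\right).$$
*Then (4.1) holds with reward term $\min\{\mathfrak C_R(\pi)\varepsilon_R,\ \kappa C_R(\pi)\sqrt{L_R/N}\}$.*

For the Thurstone model, $\kappa\asymp e^{R^2/2}$, while $\kappa_{\rm loc}$ is bounded by an absolute constant. The entropy therefore again enters the $N^{-1/2}$ terms only through $\sqrt{RL_R/N}$.

## 6 Discussion

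Under the coefficient $\mathfrak C_R$, a saturating link and a rich reward class contribute separately to the leading regret. Their product survives at order $1/N$, where it is unavoidable up to a factor $\log\kappa$. Closing that factor remains open. Our argument uses the independence of the two compared trajectories, so it does not cover pairs that share a random prompt. We have not evaluated RCP empirically.

# Appendix

## A Related Work

**Offline Preference-based Reinforcement Learning.** The closest results are those of Zhan et al. [2023] and the MCP paper. The lower bounds of the former address coverage and sample size, but not the interaction of $\kappa$ with entropy. Jia et al. [2025] and Ren & Xie [2026] study additive rewards under state–action density ratios, the latter with a complete value class. Those assumptions differ from ours, and link constants multiply the leading terms of their preference bounds. In online problems, exponential link constants can be moved or avoided [Faury et al., 2020; Chen et al., 2025], but there the learner chooses its queries.

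**Techniques.** The relative objective follows Zhan et al. [2023] and Bhardwaj et al. [2023], and our planning loop follows MCP. We remove $M_P$ through the decomposition along the comparator's true trajectory law, used by Xie et al. [2021] and, for model classes, by Hong et al. [2024].

The estimator combines a sample-split one-step correction [Bickel, 1982], binning by predicted score [Zadrozny & Elkan, 2001], and median-of-means [Nemirovski & Yudin, 1983]. The $1/N$ lower bound uses soft covering [Han & Verdú, 1993; Cuff, 2013]. Our main new ingredients are the level decomposition in Lemma B.3 and the constructions in Appendix D.

## B Technical Proofs for General Function Approximation

The first lemma is the standard likelihood argument [Zhang, 2006; Zhan et al., 2023].

**Lemma B.1.** *Consider $n\le N$ independent, identically distributed samples whose conditional density $p^\star$ lies in a class covered by $\mathcal N$ brackets. Let $\mathcal L$ be the excess average negative log-likelihood, and let $\beta=(1+\log(\mathcal N/\delta'))/n$. With probability at least $1-2\delta'$,*
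$$\mathcal L(p^\star)\le\beta,\qquad \mathbb E\rho^2(p,p^\star)\le\mathcal L(p)+2\beta\quad\text{for all }p\text{ in the class}.$$

*Proof.* Let $\overline p$ be the upper function of a bracket containing $p$. Then $\mathbb E[\overline p/p^\star]\le1+1/N$. Markov's inequality for $\prod\overline p/p^\star$ and a union bound give $\frac1n\sum\log(p/p^\star)\le\beta$ for all $p$. This proves the first claim.

At each conditioning value, $\int(\sqrt{\overline p}-\sqrt p)^2\le1/N$. Hence $\int(\sqrt{\overline p}-\sqrt{p^\star})^2\ge\rho^2(p,p^\star)-1/N$, and
$$\mathbb E\sqrt{\overline p/p^\star}\le1+1/N-\tfrac12\mathbb E\rho^2(p,p^\star).$$
Markov's inequality for $\prod\sqrt{\overline p/p^\star}$ and a union bound give $\frac1n\sum\log(p/p^\star)\le2\beta-\mathbb E\rho^2(p,p^\star)$. Finally, $\mathcal L(p)\ge\frac1n\sum\log(p^\star/p)$. ∎

For BTL, set $\kappa_1=\sqrt{10\kappa}$ and $\kappa_2=110\kappa$, and note that $\kappa_{\rm loc}\le10$. For Theorem 5.1, set $\kappa_1=\sqrt2\kappa$ and use the $\kappa_2$ defined there.

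**Lemma B.2.** *Let $u,v\in[-R,R]$, $y\sim{\rm Ber}(\Phi(u))$ and $Z=(y-\Phi(v))/\Phi'(v)$. Let $\rho$ be the Hellinger distance between ${\rm Ber}(\Phi(u))$ and ${\rm Ber}(\Phi(v))$. For BTL, and under Theorem 5.1(b):*

1. *$|u-v|\le\kappa_1\rho$. If $|v|\le1$, then also $\min\{|u-v|,1\}\le2\kappa_{\rm loc}\rho$.*
2. *$(u-v)^2+|\mathbb EZ-(u-v)|\le\kappa_2\rho^2$.*
3. *There are fixed weights $w_{jk}\ge0$, for $0\le j,k\le\lfloor R\rfloor$, with $\sum w_{jk}\le\kappa_2$, such that $\mathbb EZ^2\le w_{jk}+w_{jk}^2\rho^2$ whenever $|v|\le|j-k|+1$.*

*Part 1 needs no bound on $\Phi''$.*

*Proof.* Write $p=\Phi(u)$ and $q=\Phi(v)$, so $|p-q|\le\sqrt2\rho$. Integrating $\Phi'$ gives $|u-v|\le\kappa|p-q|$. If $|v|\le1$, it also gives $\min\{|u-v|,1\}\le\kappa_{\rm loc}|p-q|$. This proves part 1 for general links.

If $|\Phi''|\le B$, Taylor's theorem gives $|\mathbb EZ-(u-v)|\le\kappa B(u-v)^2/2\le B\kappa^3\rho^2$, which proves part 2. Part 3 holds with $w_{jk}=\kappa^2$.

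It remains to obtain the sharper constants for BTL.

*Part 1.* The function $\varphi=\arcsin\sqrt\sigma$ has derivative $\sqrt{\sigma'}/2\ge1/(2\sqrt\kappa)$. Therefore
$$\rho^2=1-\cos(\varphi(u)-\varphi(v))\ge\tfrac25(\varphi(u)-\varphi(v))^2\ge\frac{(u-v)^2}{10\kappa}.$$

*Part 2.* Suppose $|u-v|\le1$. Since $|\sigma''|\le\sigma'$, Taylor's theorem gives $|\mathbb EZ-(u-v)|\le\frac e2(u-v)^2\le14\kappa\rho^2$.

Now suppose $|u-v|>1$. One of the pairs $(x,x')=(p,q)$ and $(1-p,1-q)$ has ratio outside $[e^{-1/2},e^{1/2}]$. For that pair,
$$|p-q|=|x-x'|\le\coth(1/8)\,(\sqrt x-\sqrt{x'})^2\le17\rho^2 .$$
Thus $|\mathbb EZ|\le17\kappa\rho^2$, while $|u-v|\le(u-v)^2\le10\kappa\rho^2$. Part 2 follows in both cases.

*Part 3.* Apply $x\le2x'+2(\sqrt x-\sqrt{x'})^2$ to both pairs to get
$$\mathbb E(y-q)^2=p(1-q)^2+(1-p)q^2\le2q(1-q)+4\rho^2 .$$
Since $q(1-q)=\sigma'(v)\ge e^{-|v|}/4$, we may take $w_{jk}=8e^{|j-k|+1}$. These weights sum to at most $16e\sum_{j,k}e^{j-k}\le16e\,(e/(e-1))^2e^R\le110\kappa$. ∎

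**Lemma B.3 (Recalibration).** *Condition on $\mathcal D_1$. Let $\rho(\tau^0,\tau^1)$ be the Hellinger distance between the label laws under $r^\star$ and $\widehat r$, and suppose $\xi^2:=\mathbb E\rho^2\le2\beta_R$. With probability at least $1-\delta/8$ over $\mathcal D_2$,*
$$\|\bar u-u^\star\|_1\lesssim\kappa_{\rm loc}\sqrt{\frac{RL_R}N}+\sqrt{\frac{\kappa_2\log(1/\delta)}N}+\frac{\kappa_2L_R}N .$$

*Proof.* If the blocks are empty, then $N\lesssim L_R$, and the claim follows from $|\bar u-u^\star|\le2R\le\kappa_2$. Otherwise the block size is $n\gtrsim N/\log(1/\delta)$.

Let $m_j$ be the $\mu$-mass of level $j$; we ignore levels of mass zero. By independence, cell $(j,k)$ has probability $m_jm_k$. Write $\mathbf 1_{jk}$ for its indicator, and put $D=u^\star-\widehat u$.

*Step 1: the error is nearly constant on cells.* Let $\Delta=r^\star-\widehat r-\mathbb E_\mu(r^\star-\widehat r)$, so that $D=\Delta(\tau^1)-\Delta(\tau^0)$. Lemma B.2(2) gives $2\mathbb E\Delta^2=\mathbb ED^2\le\kappa_2\xi^2$.

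Let $\Delta^\circ$ be $\Delta$ clipped to $[-1/2,1/2]$. Since $(|x|-1/2)_+\le x^2/2$,
$$\mathbb E|\Delta-\Delta^\circ|\le\kappa_2\xi^2/4.\tag{B.1}$$

On a diagonal cell, $|\widehat u|\le1$. There Lemma B.2(1) gives
$$|\Delta^\circ(\tau^1)-\Delta^\circ(\tau^0)|\le\min\{|D|,1\}\le2\kappa_{\rm loc}\rho .$$
Given cell $(j,j)$, the two trajectories are independent draws from level $j$. Jensen's inequality and Cauchy–Schwarz therefore yield
$$\begin{aligned}\mathbb E\big|\Delta^\circ-\mathbb E[\Delta^\circ\mid\text{level}]\big|&\le2\kappa_{\rm loc}\sum_jm_j\sqrt{\frac{\mathbb E[\rho^2\mathbf 1_{jj}]}{m_j^2}}\\&=2\kappa_{\rm loc}\sum_j\sqrt{\mathbb E[\rho^2\mathbf 1_{jj}]}\ \le\ 2\kappa_{\rm loc}\sqrt{R+1}\,\xi .\end{aligned}$$
The masses cancel, so rare levels cause no loss.

By (B.1), replacing $\Delta^\circ$ with $\Delta$ adds at most $\kappa_2\xi^2/2$. By independence, $\mathbb E[D\mid\text{cell}]$ is the difference of the two level means of $\Delta$. Hence
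$$\mathbb E\big|D-\mathbb E[D\mid\text{cell}]\big|\le4\kappa_{\rm loc}\sqrt{R+1}\,\xi+\kappa_2\xi^2.\tag{B.2}$$

*Step 2: the bias is of second order.* Let $\theta_{jk}=\mathbb E[Z\mid(j,k)]$. Lemma B.2(2) gives
$$\sum_{j,k}m_jm_k\big|\theta_{jk}-\mathbb E[D\mid(j,k)]\big|\le\kappa_2\xi^2.\tag{B.3}$$

*Step 3: the noise in one block.* Let $\widetilde\theta_{jk}$ be a block's cell average, and let $n_{jk}\sim{\rm Bin}(n,m_jm_k)$ be the cell count. Given $n_{jk}$, the mean squared error is ${\rm Var}(Z\mid(j,k))/n_{jk}$ if $n_{jk}>0$, and $\theta_{jk}^2$ otherwise. Both are at most $2\mathbb E[Z^2\mid(j,k)]/(n_{jk}+1)$. Also, $\mathbb E[1/(n_{jk}+1)]\le1/(nm_jm_k)$. By Lemma B.2(3),
$$\begin{aligned}\mathbb E\sum_{j,k}m_jm_k|\widetilde\theta_{jk}-\theta_{jk}|&\le\sqrt{\frac2n}\sum_{j,k}\sqrt{\mathbb E[Z^2\mathbf 1_{jk}]}\\&\le\sqrt{\frac2n}\sum_{j,k}\Big(\sqrt{w_{jk}m_jm_k}+w_{jk}\xi\Big)\le\sqrt{\frac2n}\big(\sqrt{\kappa_2}+\kappa_2\xi\big)=:s .\end{aligned}$$

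*Step 4: medians.* Call a block good if its weighted error in Step 3 is at most $8s$. Each block is good with probability at least $7/8$. By Hoeffding's inequality, at least $3K/4$ blocks are good, except with probability $e^{-K/32}\le\delta/8$.

In each cell, at least $K/2$ blocks have absolute error no smaller than that of the median. At least $K/4$ of these are good. Consequently,
$$\sum_{j,k}m_jm_k|\widehat\theta_{jk}-\theta_{jk}|\le\frac4K\sum_{\text{good blocks}}\ \sum_{j,k}m_jm_k|\widetilde\theta_{jk}-\theta_{jk}|\le32s.\tag{B.4}$$

Clipping cannot increase the error, so $\|\bar u-u^\star\|_1$ is at most the sum of (B.2), (B.3) and (B.4). Substituting $\xi^2\lesssim L_R/N$ and $1/n\lesssim\log(1/\delta)/N\le L_R/N$ proves the lemma. ∎

**Lemma B.4.** *Define*
$$A(\pi)=\min\big\{3\mathfrak C_R(\pi)\varepsilon_R,\ 2\kappa_1C_R(\pi)\sqrt{\beta_R}\big\}+2RH\,C_P(\pi)\sqrt{\beta_P}.$$
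*With probability at least $1-\delta$, we have $\Psi(r^\star,P^\star)\le3$ and, for all $\pi$, $r$ and $P$,*
$$(\mathbb E_{d^\pi}-\mathbb E_{\mu_{\rm ref}})[r^\star-r]+R\sum_h\mathbb E_{d_h^\pi}D_{TV}(P_h,P_h^\star)\le A(\pi)\big(1+\Psi(r,P)\big).$$

*Proof.* Apply Lemma B.1 to the rewards with $\delta'=\delta/8$, and to each transition class with $\delta'=\delta/(8H)$. The two likelihood terms of $\Psi(r^\star,P^\star)$ are then each at most $1$. The hypothesis of Lemma B.3 also holds, because $\mathcal L_R(\widehat r)=0$.

Let $\widehat{\mathbb E}$ denote the average over $\mathcal D_3$. For a fixed $W\in[0,2R]$, each of the following multiplicative Chernoff bounds holds with probability at least $1-\delta'$:
$$\widehat{\mathbb E}W\le2\mathbb EW+\frac{4R\log(1/\delta')}{|\mathcal D_3|},\qquad \mathbb EW\le2\widehat{\mathbb E}W+\frac{4R\log(1/\delta')}{|\mathcal D_3|}.$$

The function $\bar u$ is independent of $\mathcal D_3$, so we may apply the first bound to $|u^\star-\bar u|$ with $\delta'=\delta/8$. By Lemma B.3, $\mathcal E(r^\star)\le\varepsilon_R$ when $c_0$ is large enough. Thus $\Psi(r^\star,P^\star)\le3$.

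Apply the second bound to $|u_{r'}-u^\star|$ for one representative $r'$ of each bracket, with $\delta'=\delta/(8\mathcal N_R)$. Any $r$ in the same bracket satisfies $|u_r-u_{r'}|\le\kappa/N$ everywhere. Hence, for all $r$,
$$\|u_r-u^\star\|_1\le2\mathcal E(r)+2\mathcal E(r^\star)+O(\kappa L_R/N)\le3\varepsilon_R(1+\Psi).$$

Lemmas B.1 and B.2(1) also give
$$\|u_r-u^\star\|_2\le\kappa_1\sqrt{\mathcal L_R(r)+2\beta_R}\le2\kappa_1\sqrt{\beta_R}\,(1+\Psi),$$
$$\sum_h\big(\mathbb E_{\mu_h}D_{TV}^2(P_h,P_h^\star)\big)^{1/2}\le\sum_h\sqrt{2\mathcal L_h(P_h)+4\beta_P}\le2H\sqrt{\beta_P}\,(1+\Psi).$$
Definitions 1 and 2 now give the claimed inequality. The failure probabilities sum to at most $7\delta/8$. ∎

**Proof of Theorems 4.1 and 5.1.** Work on the event of Lemma B.4, and write $J_{\rm ref}=\mathbb E_{\mu_{\rm ref}}r^\star$. Evaluating the minimization at the true model shows that every iterate satisfies
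$$G_{\lambda,t}-3\lambda\le J(\pi_t)-J_{\rm ref}.\tag{B.5}$$

Fix $\pi$ and put $A=A(\pi)$. If $A>R$, the theorem is trivial. Otherwise consider the run with the smallest grid value $\lambda\ge A$, so that $\lambda\le2A+R/T$.

Let $V_h^t(z)=\langle\pi_t(\cdot|z),Q_h^t(z,\cdot)\rangle$ for $h<H$, and let $V_H^t=r_t$. These functions take values in $[0,R]$. Telescoping along a trajectory drawn from $d^\pi$ gives
$$\begin{aligned}\mathbb E_{d^\pi}r_t-J(\pi_t;r_t,P^t)&=\sum_h\mathbb E_{d^\pi}\big[V_{h+1}^t(z_{h+1})-Q_h^t(z_h,a_h)\big]+\mathfrak R_t\\&\le R\sum_h\mathbb E_{d_h^\pi}D_{TV}(P_h^t,P_h^\star)+\mathfrak R_t,\end{aligned}$$
where
$$\mathfrak R_t=\sum_h\mathbb E_{d^\pi}\big\langle\pi(\cdot|z_h)-\pi_t(\cdot|z_h),\,Q_h^t(z_h,\cdot)\big\rangle .$$

With $\Psi_t=\Psi(r_t,P^t)$, Lemma B.4 yields
$$J(\pi)-J_{\rm ref}-G_{\lambda,t}\le A(1+\Psi_t)-\lambda\Psi_t+\mathfrak R_t\le A+\mathfrak R_t .$$
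Average over $t$, and use (B.5), the output rule and Lemma C.1:
$$J(\pi)-J(\pi^{\rm ALG})\le A+3\lambda+\frac1T\sum_t\mathfrak R_t\le7A+\frac{3R}T+RH\sqrt{\frac{\log|\mathcal A|}{2T}}.$$

This proves Theorems 4.1 and 5.1(b). For Theorem 5.1(a), omit $\mathcal E$ and keep only the second entry of the minimum in $A(\pi)$. That entry uses only Lemmas B.1 and B.2(1). ∎

## C Optimization Error

**Lemma C.1.** $\sum_{t=1}^T\mathfrak R_t\le RH\sqrt{T\log|\mathcal A|/2}$.

*Proof.* For any sequence of gains in $[0,R]$, exponential weights has regret at most $\log|\mathcal A|/\eta+\eta R^2T/8$ [Cesa-Bianchi & Lugosi, 2006, Theorem 2.2]. With our $\eta$, this equals $R\sqrt{T\log|\mathcal A|/2}$. Apply this bound at each history. The law $d^\pi$ does not depend on $t$, so we may take expectations and sum over $h$. ∎

**Remark C.2.** A horizon factor is needed for MCP's update as well. Take singleton classes and binary actions. Give reward $R$ exactly when all $H$ actions equal $1$, and let the state record whether this has held so far. With MCP's step size, every iterate plays $1$ with probability at most $\sigma(\sqrt T)$ at each state. Its value is therefore at most $R\sigma(\sqrt T)^H$. For fixed $T$ this tends to zero as $H\to\infty$, whatever the sample size.

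## D Technical Proofs for the Lower Bounds

We use Pinsker's inequality and three other standard facts [see Tsybakov, 2009, Chapter 2].

- **Fano.** Any test among $m$ laws has worst-case error at least $1-(\max_v{\rm KL}(P_v\|Q)+\log2)/\log m$, for every $Q$.
- **Bretagnolle–Huber.** Any test between two laws has worst-case error at least $\frac14e^{-{\rm KL}}$.
- **Gilbert–Varshamov.** The cube $\{\pm1\}^d$ contains at least $e^{d/8}$ points at pairwise Hamming distance at least $d/4$.

We also use two facts about the logistic link. First, ${\rm KL}({\rm Ber}(\sigma(u))\|{\rm Ber}(\sigma(v)))\le\frac12(u-v)^2\sup\sigma'$, with the supremum taken between $u$ and $v$. Second, $\sigma'(R-2)\le e^2/\kappa$.

### D.1 Proof of Theorem 4.4(a)

**Reduction to testing.** Take a finite set of items with law $\mu$, and functions $f_v$ from items to $[0,R-1]$. Assign each $v$ a *type*. Suppose every difference $\Delta=f_v-f_{v'}$ satisfies two conditions:

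- It has mean zero, or it vanishes on a set of mass at least $1/4$. Either case implies $\mathbb E|\Delta(X)-\Delta(X')|\ge\frac12\mathbb E|\Delta|$ for independent $X,X'\sim\mu$.
- If $v$ and $v'$ have different types, then $\mathbb E|\Delta|\ge\gamma/2$.

Form a one-step problem whose actions are the items and one extra arm per type. The behavior policy draws an item from $\mu$. Let $g=\min\{1,C\gamma/8\}$. Extend $f_v$ by assigning $R-1+g$ to the arm of its type and $R-1$ to the other extra arms.

The ratio defining $\mathfrak C_R(\pi^\star)$ is at most $2$ between equal types. Between different types it is at most
$$\frac{g+\mathbb E|\Delta|}{\mathbb E|\Delta|/2}\le\frac{4g}\gamma+2\le C .$$
A policy with regret below $g/2$ puts probability above $1/2$ on the correct arm, and so identifies the type.

It therefore suffices to construct, for each of the three terms, a family with $\gamma$ of that order on which every test of the type errs with probability at least $\delta$. We then use the family with the largest $\gamma$. Below, $c_1$ is a sufficiently small universal constant.

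**First term.** Let $d=\lfloor L\rfloor$, $m=\lfloor R\rfloor-1\ge R/2$ and $\gamma=c_1\sqrt{RL/N}\le1/2$. Items $(\ell,i,s)\in[m]\times[d]\times\{\pm1\}$ are uniform. For $v$ in a Gilbert–Varshamov set, put
$$f_v(\ell,i,s)=\ell-\tfrac12+\gamma sv_i ,$$
and give each $v$ its own type. Differences have mean zero and satisfy $\mathbb E|\Delta|\ge\gamma/2$.

Let $Q$ be the data law at $\gamma=0$. Each logit moves by at most $2\gamma\le1$, so
$${\rm KL}(P_v\|Q)\le2N\gamma^2\,\mathbb E e^{1-|\ell-\ell'|}\le12N\gamma^2/m\le24c_1^2L .$$
Fano's inequality gives error at least $1/2$ for small $c_1$ and large $L_0$.

**Second term.** Take two equally likely items. Let $f_0=(0,R-2)$ and $f_1=(0,R-2+\gamma)$ have different types, where $\gamma=\frac12\sqrt{\kappa\log(1/\delta)/N}$. The divergence is at most $2N\gamma^2/\kappa=\frac12\log(1/\delta)$. The error is thus at least $\sqrt\delta/4\ge\delta$.

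**Third term.** Here a larger reward gap is masked by a few hidden exceptions. Let $\gamma=c_1\kappa L/(RN)\le c_1$. There is one high item of mass $1/2$, and $M$ low items share the remaining mass equally.

The only function of type $0$ is $f_0$, which equals $R-2$ on the high item and $0$ elsewhere. For $S\subseteq[M]$, let $f_S$ equal $R-2+\gamma$ on the high item and on $S$, and $0$ elsewhere. These functions have type $1$. The two conditions of the reduction hold if all sets used have $|S|\le M/2$.

Define $w$ by
$$(1-w)\,\sigma(2-R-\gamma)+w/2=\sigma(2-R).$$
Since $\sigma(2-R)\le\sigma(-1)$, we have $0<w\le33\gamma/\kappa\le1/4$.

Let $S$ contain each low item independently with probability $w$. Condition on the sampled items, and suppose no low item repeats. This fails with probability at most $2N^2/M$.

Averaged over $S$, the labels are then independent and have exactly their law under $f_0$. For high–low pairs this is the definition of $w$. All other labels are fair coins by symmetry. Thus the likelihood ratio $\Lambda_S$ of $f_S$ to $f_0$ satisfies $\mathbb E_S\Lambda_S=1$ for every label vector.

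A pair meets $S$ with probability at most $2w$, and then contributes at most $R$ to $\log\Lambda_S$. Otherwise it contributes at most $-\log(1-w)\le2w$. When $S$ is random and the labels follow $f_S$, we therefore have
$$\mathbb E(\log\Lambda_S)_+\le3NRw\le99c_1L,\qquad \mathbb P(\Lambda_S>e^{L/2})\le198c_1 .$$

Draw $k=\lfloor e^L\rfloor-1$ independent sets $S_1,\dots,S_k$, and split each $\Lambda_{S_i}$ according to whether it exceeds $e^{L/2}$. Under $f_0$, the lower part has second moment at most $e^{L/2}$, and the upper part has mean at most $198c_1$. Bounding the average of the lower parts by its standard deviation gives
$$\mathbb E_{S_1,\dots,S_k}\mathbb E_{f_0}\Big|\frac1k\sum_i\Lambda_{S_i}-1\Big|\le\sqrt{e^{L/2}/k}+396c_1 .$$

Choose $c_1$ small, $L_0$ large and then $M$ large. The expected total variation distance between the data law of $f_0$ and the uniform mixture over the $f_{S_i}$ is then at most $1/8$. Moreover, all $|S_i|\le M/2$ with probability at least $3/4$. Some realization therefore satisfies the size constraint and has distance at most $1/2$. This family has at most $e^L$ members, and every test of the type has worst-case error at least $1/4$. ∎

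### D.2 Proof of Theorem 4.4(b)

Let $d=\lfloor L\rfloor$, $\gamma=\sqrt{d/N}/10$ and $g=\min\{2C\gamma,1/(H-1)\}$. The actions are $\pm1$, and $\mu_{\rm ref}$ is any fixed point mass.

The first action selects a *training* branch or a *test* branch through a known kernel. The behavior policy selects training. In both branches the state carries an index $i\in[d]$, redrawn uniformly at every step. For $1\le h\le H-1$, the kernel has a parameter $v_h\in\{\pm1\}^d$:

- In training, the next state also carries a bit with mean $1/2+\gamma v_{h,i}$.
- In test, action $a$ leads to an absorbing failure state with probability $g\mathbf 1\{a\ne v_{h,i}\}$.

The reward is $R$ if $s_H$ is a test state, and $0$ otherwise. The optimal value is $R$, and $\mathfrak C_P(\pi^\star)=g/(2\gamma)\le C$.

Draw all signs uniformly. Flipping one sign changes the data law by KL divergence at most $(2N/d)\cdot22\gamma^2<1/2$. By Pinsker's inequality, no rule guesses that sign with probability above $3/4$, even given all other signs. The policy's own history up to step $h$ adds no information about $v_h$.

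Let $p$ be the overall probability that the learned policy earns zero. At step $h$, it is in the test branch with probability at least $1-p$. It is therefore there and plays the wrong sign with probability at least $1/4-p$. Failures at different steps are disjoint, so
$$p\ge(H-1)g\,(1/4-p).$$
Since $(H-1)g\le1$, this gives $p\ge(H-1)g/8$. The average regret is $Rp$. ∎

### D.3 Proof of Proposition 4.5

Put $t=\sqrt{d/N}/16$, $\gamma=\sqrt\kappa\,t$ and $g=C\gamma/4$. Take $N$ large enough that $g\le1/2$. The behavior policy gives mass $1/2$ to a high item and spreads the rest uniformly over items $(i,s)\in[d]\times\{\pm1\}$. There are two further actions. The class consists of the following rewards, with $v\in\{\pm1\}^d$.

| | $(i,s)$ | high | risky | safe |
|---|---|---|---|---|
| $r^\star$ | $1$ | $R-1$ | $R$ | $R-g/2$ |
| $r_v$ | $1+tsv_i$ | $R-1+\gamma$ | $R-g$ | $R-g/2$ |

High–low pairs give $\|u_{r_v}-u^\star\|_1\ge\gamma/2$. Hence $\mathfrak C_R(\pi^\star)\le(g+\gamma)/(\gamma/2)\le C$.

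Regard $(tv_1,\dots,tv_d,\gamma)$ as the parameter of a logistic regression. Its Fisher information at zero is diagonal, by the symmetry $s\mapsto-s$ at each index. The entries satisfy $1/(8d)\le I_i\le1/(4d)$ for $1\le i\le d$, and $I_0=\sigma'(R-2)/2\le4/\kappa$ for the shift $\gamma$.

Let $N\to\infty$. A second-order Taylor expansion and the central limit theorem show that the largest log-likelihood ratio of an $r_v$ to $r^\star$ converges in law to
$$\frac{\sqrt d}{16}\Big(\sum_{i=1}^d\sqrt{I_i}\,|W_i|+\sqrt{\kappa I_0}\,W_0\Big)-\frac d{512}\Big(\sum_{i=1}^dI_i+\kappa I_0\Big),$$
where the $W_i$ are independent standard normals. This variable has mean at least $d/120$ and variance at most $d$. For large $d$, Chebyshev's inequality shows that it is positive with probability at least $3/4$. For large $N$, every MLE is thus one of the $r_v$ with probability at least $1/2$.

On this event $\mathcal R'$ contains some $r_v$. All the $r_v$ have the same $\mu$-mean $\bar m=\mathbb E_\mu r^\star+\gamma/2$. The safe action therefore has worst-case objective exactly $R-g/2-\bar m$. Every other policy has a smaller objective under $r_v$, because the safe action is the unique optimum for $r_v$. The max–min rule selects the safe action, whose regret is $g/2=\frac C{128}\sqrt{\kappa d/N}$. ∎
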